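# Failure Prediction with Statistical Guarantees from an Optimal Number of Crashes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farid, Snyder, Ren and Majumdar proved a class-conditional PAC-Bayes bound on the false-negative and false-positive rates of a robot's failure predictor. Their bound, like the sharper class-conditional bounds known elsewhere, requires every training rollout to run to its end. Certifying an error of $\varepsilon$ then costs at least order $1/\varepsilon$ crashes. We prove a bound for rollouts that may be *aborted* before their labels are seen. A *guard*, learned online, stops dangerous training rollouts and stays on the robot at test time. Simultaneously for all posteriors, the guarded posterior receives a certificate that matches the fast-rate bound for the completed rollouts, up to a constant factor in the regularizer. When failures are rare, all posteriors with KL divergence at most $k$ can thus be certified to relative accuracy $\gamma$ with $O((k+\log(10/\delta))/\gamma^2)$ crashes, independently of $\varepsilon$. We show that this number and the number of rollouts are both optimal up to universal constants.

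## I. Introduction

How many times must a robot crash before we can trust its failure predictor? On hardware, a rollout that a backup policy stops safely costs only time, while a crash may cost the robot. Yet a guarantee on the false-negative rate is normally computed from failures that were allowed to happen.

Consider the main result of Farid et al. [1, Theorem 3]. It concerns the error $(1-\lambda)\,\mathrm{FNR}+\lambda\,\mathrm{FPR}$ of a posterior $Q$ over predictors, given a prior $P$ and $N$ complete rollouts. In the form reached in its proof, it bounds this error by its empirical value plus

$$
\frac53\sqrt{\frac{(1-\underline p)\log\frac2\delta}{N\underline p}}
+C_\lambda\sqrt{\frac{\mathrm{KL}(Q\|P)+\log\frac{2\sqrt N}{\delta}}{2N}},
\qquad C_\lambda=\frac{\lambda}{\underline p_0}+\frac{1-\lambda}{\underline p_1}.
\tag{1}
$$

Here $\underline p_0,\underline p_1$ are lower bounds on the probabilities $p_0,p_1$ of success and failure, and $\underline p$ is the smaller of the two. The dependence on $p_1$ can be improved by known methods. However, the resulting regularizer is still at least of order $1/N_1$, where $N_1$ is the number of failures in the sample. Every one of those failures is a crash.

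We remove this barrier by using, during training, the ability that a failure predictor already presupposes: an alarm raised in time lets the robot stop safely. The difficulty is that an aborted rollout hides its label. It also hides what the predictors would have done later, and a PAC-Bayes bound must account for all predictors at once.

**Statement of contributions.** Our main result (Theorem 2) is a class-conditional PAC-Bayes bound for aborted rollouts. It holds simultaneously for all posteriors, all sample sizes and a range of trade-offs, with no structural assumption on the predictors. The number of crashes is governed by the errors of the *best* posterior, although *every* posterior is certified. The certificate applies to the posterior combined with a guard, and we show that some modification of the posterior is unavoidable (Proposition 1). We then derive a procedure with a fixed crash budget (Corollary 1) and prove matching lower bounds (Theorem 3). Table I compares the costs.

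**Table I.** Cost of certifying error $(1+\gamma)\varepsilon$ when some posterior with $\mathrm{KL}\le k$ has error $\varepsilon$. Here $\kappa=k+\log(10/\delta)$, $\lambda\le1/2$ and $\lambda p_1\le\varepsilon\le\lambda/4$. The first two rows omit logarithmic factors.

| Method | Rollouts | Crashes |
|---|---|---|
| Farid et al. [1] | $\kappa/(\gamma^2\varepsilon^2p_1^2)$ | $\kappa/(\gamma^2\varepsilon^2p_1)$ |
| Best possible with complete rollouts | $\kappa/(\gamma^2\varepsilon p_1)$ | $\kappa/(\gamma^2\varepsilon)$ |
| This paper (optimal) | $\kappa/(\gamma^2\varepsilon p_1)$ | $\kappa/\gamma^2$ |

## II. Related Work

**Failure Prediction.** We adopt the model of [1]. Luo et al. [2] use conformal prediction to guarantee a false-negative rate $\varepsilon$, on average over the training data, from about $1/\varepsilon$ unsafe examples. They show that this many are needed by rank-based rules calibrated on such examples.

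**PAC-Bayes Learning Theory.** For complete rollouts, one can condition on the labels and apply the bounds of Maurer [3] or Catoni [4] to each class. This gives the second row of Table I. PAC-Bayes bounds in terms of class sizes appear in [5], [6], and [7] controls all weightings of the error types at once. Related rates for VC classes are proved in [8]. We claim no novelty for the rate in $Np_1$. Our concentration tool is the supermartingale form of PAC-Bayes theory [9], [10].

**Learning with One-Sided Costs.** The closest cost model is the *auditing* model of Sabato, Sarwate and Srebro [11], in which only one of the two labels is costly to query. For unweighted error, they give agnostic algorithms for thresholds and rectangles. They also give an $\Omega(d/\gamma^2)$ lower bound in VC dimension $d$, adapted from [12]. Our Theorem 3 is a class-conditional version of that argument. Hanneke [13] shows that the same order is the leading term of the label complexity of agnostic active learning. In both models, some classes force an additional cost of order $1/\varepsilon$. Our bound has no such term in the regime of Table I.

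Seeing the label only after one of two actions is known as apple tasting [14], which is a special case of contextual bandits. The small-loss bound of Allen-Zhu, Bubeck and Li [15] already suggests our scaling for a single output predictor. It bounds the learner's own expected regret against finitely many experts whose advice is visible in advance. We need high-probability certificates for all posteriors, with advice that is itself censored.

Our guard combines three established ideas: the multiplicative update of [16], the mixture over learning rates of [17], and separate experts for the two directions of disagreement, as in internal regret [18]. Deploying the guard of a random round is the usual online-to-batch conversion [19].

## III. Problem Formulation

### A. Notation

Class $1$ is failure and class $0$ is success, with probabilities $p_1,p_0>0$. For a possibly randomized predictor, $p_{0\cap1}$ and $p_{1\cap0}$ are the probabilities of a false negative and a false positive. Thus $\mathrm{FNR}=p_{0\cap1}/p_1$ and $\mathrm{FPR}=p_{1\cap0}/p_0$.

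The prior $P$ and the posteriors $Q$ are distributions on a space $\mathcal F$ of predictors. For a function $g$ on $\mathcal F$, we write $g(Q)=\mathbb E_{f\sim Q}\,g(f)$. Logarithms are natural unless a base is shown, and all functions are assumed jointly measurable.

### B. Problem Setting

**Environments and Predictors.** Environments $E_1,E_2,\dots$ are i.i.d. from an unknown distribution. Running a fixed policy in $E$ produces a sequence of observations, a label $y\in\{0,1\}$ and a failure time $T_{\rm fail}$. For a successful rollout of horizon $T$, we set $T_{\rm fail}=T+1$.

At each step, a predictor $f$ may raise an alarm based on the observations so far. Let $s_t(f,E)=1$ if $f$ has been silent through step $t$, and $s_t(f,E)=0$ otherwise. Put $s(f,E)=s_{T_{\rm fail}-1}(f,E)$, and abbreviate $s_i(f)=s(f,E_i)$.

**Errors.** The class-conditional error, and the error with costs $c_0,c_1\ge0$, are

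$$
\mathrm{Err}_\lambda=(1-\lambda)\mathrm{FNR}+\lambda\,\mathrm{FPR},
\qquad L=c_1p_{0\cap1}+c_0p_{1\cap0}.
$$

If $c_0=\lambda/\underline p_0$ and $c_1=(1-\lambda)/\underline p_1$ with $\underline p_y\le p_y$, then $\mathrm{Err}_\lambda\le L$. These are the costs used in [1]. Define

$$
n_{0\cap1}(Q)=\sum_{i\le N}y_is_i(Q),\qquad
n_{1\cap0}(Q)=\sum_{i\le N}(1-y_i)(1-s_i(Q)),\qquad
N_1=\sum_{i\le N}y_i .
$$

The *complete-data empirical error* is

$$
\widehat L_N(Q)=\frac{c_1n_{0\cap1}(Q)+c_0n_{1\cap0}(Q)}{N}.
$$

These quantities describe what would have happened had every rollout been completed. We will not observe them.

**Guards and Aborted Rollouts.** A *guard* computes nondecreasing numbers $0=\phi_0\le\phi_1\le\dots\le1$, where $\phi_t$ depends only on the observations through step $t$. It draws one uniform $U\in[0,1)$ and fires at the first step with $U<\phi_t$.

Fix an *audit rate* $\rho\in(0,1]$. In round $i$, the learner chooses a guard using the earlier rounds and draws an independent $J_i\sim\mathrm{Bernoulli}(\rho)$. If $J_i=1$, the rollout is *audited* and runs to its end. Otherwise it is aborted safely if the guard fires before $T_{\rm fail}$, and nothing further is observed.

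Let $\varphi_i$ be the guard's value at step $T_{\rm fail}-1$ in $E_i$. Let $G_i=\mathbf 1[U_i<\varphi_i]$ indicate that it fires in time, and put

$$
M_i=y_i(1-G_i),\qquad Z_i=J_i(1-y_i).
$$

Thus $M_i$ indicates a failure missed by the guard, and $Z_i$ indicates an audited success. Both are observed, since both vanish on aborted rollouts. The number of *crashes* is

$$
B_N=\sum_{i\le N}(M_i+y_iG_iJ_i).
$$

**Guarded Posterior.** In a test environment, the predictor $Q^G_N$ draws $f\sim Q$ and, independently, a uniform round $i\le N$. It raises an alarm as soon as either $f$ or the guard of round $i$ does. In particular, $\mathrm{FNR}(Q^G_N)\le\mathrm{FNR}(Q)$. If the guards never fire, then $Q^G_N=Q$ and we are in the setting of [1].

**Goal.** We seek a computable upper bound on $L(Q_N^G)$ that exceeds $\widehat L_N(Q)$ by only a small regularizer, for every $Q$, while $B_N$ stays far below $N_1$.

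## IV. Guaranteed Error Bounds from Aborted Rollouts

Fix the prior $P$, a confidence parameter $\delta\in(0,1)$, and a countable set $\Gamma\subset(0,1/2]$ with positive weights $\omega(\eta)$ summing to one. Write

$$
K=K(Q,\eta)=\mathrm{KL}(Q\|P)+\log\frac{5}{\delta\,\omega(\eta)} .
$$

### A. PAC-Bayes Theory for Adaptively Collected Data

We use the Donsker–Varadhan inequality: for bounded $g$,

$$
g(Q)\le\mathrm{KL}(Q\|P)+\log\mathbb E_{f\sim P}\,e^{g(f)}.
\tag{2}
$$

Let $\mathcal G_i$ be generated by all the randomness of the first $i$ rounds, observed or not. The next lemma is standard [9], [10].

**Lemma 1.** *Let $D_i(f,\eta)$ be bounded and $\mathcal G_i$-measurable, with $\mathbb E[e^{D_i(f,\eta)}\mid\mathcal G_{i-1}]\le1$. With probability at least $1-\delta'$, for all $N$, $Q$ and $\eta\in\Gamma$,*

$$
\sum_{i\le N}D_i(Q,\eta)\le\mathrm{KL}(Q\|P)+\log\frac1{\delta'\omega(\eta)} .
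$$

*Proof.* The process $\sum_\eta\omega(\eta)\,\mathbb E_{f\sim P}\exp\sum_{i\le N}D_i(f,\eta)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it never exceeds $1/\delta'$ except with probability $\delta'$. Apply (2). ∎

If $X\in[0,1]$ has conditional mean $\mu$, then $e^{\theta X}$ has conditional mean at most $\exp((e^\theta-1)\mu)$. Lemma 1 therefore applies to each of

$$
\text{(a) }(\eta-\eta^2/2)\mu-\eta X,\qquad
\text{(b) }\eta X-(\eta+\eta^2)\mu,\qquad
\text{(c) }X\log2-\mu .
\tag{3}
$$

### B. Bound for an Arbitrary Guard

Define the observable quantities

$$
u_i(f)=M_is_i(f),\qquad v_i(f)=Z_i\big(1-(1-\varphi_i)s_i(f)\big),
$$

$$
\widetilde L_N(Q)=\frac1N\sum_{i\le N}\Big(c_1u_i(Q)+\frac{c_0}{\rho}v_i(Q)\Big).
$$

With $\bar c=\max\{c_1,c_0/\rho\}$, our certificate is

$$
\mathrm{Cert}_N(Q,\eta)=\frac{1}{1-\eta/2}\Big(\widetilde L_N(Q)+\frac{\bar c\,K}{\eta N}\Big).
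$$

**Theorem 1 (Validity for Any Guard).** *For any rule for choosing guards, with probability at least $1-3\delta/5$,*

$$
L(Q_N^G)\le\mathrm{Cert}_N(Q,\eta)
$$

*for all $N\ge1$, all posteriors $Q$, all $\eta\in\Gamma$ and all costs $c_0,c_1\ge0$.*

*Proof.* Given $\mathcal G_{i-1}$, the mean of $u_i(f)$ is the false-negative probability of $f$ combined with guard $i$. The mean of $v_i(f)$ is $\rho$ times its false-positive probability. Averaging the conditional means of $c_1u_i+(c_0/\rho)v_i$ over $i\le N$ and $f\sim Q$ therefore gives $L(Q_N^G)$.

Since $M_iZ_i=0$, each of $u_i$, $v_i$ and $u_i+v_i$ lies in $[0,1]$. Apply Lemma 1 with (3a) and $\delta'=\delta/5$ to all three. The quantity $c_1u_i+(c_0/\rho)v_i$ is a nonnegative combination of $u_i+v_i$ and one of $u_i,v_i$, with coefficients summing to $\bar c$. The same combination of the inequalities proves the claim. ∎

With $\rho=1$ and no guard, we have $\widetilde L_N=\widehat L_N$ and $\bar c\le C_\lambda$. Theorem 1 is then a fast-rate version of the bound of [1], valid for every $\lambda$. With a guard, validity is not enough: a guard that fires too often spoils every certificate.

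### C. Motivating the Guarded Posterior

One might hope to abort rollouts during training and then deploy a posterior on its own. A variant of a standard active learning example [20], [11] rules this out.

Let $\lambda,p\in(0,1/2]$, $0<\varepsilon\le1/16$ and $m=\lfloor1/(8\varepsilon)\rfloor$. The first observation lies in $\{0,1,\dots,m\}$, and each nonzero value has probability $p/(m-1)$. Under the distribution $\mathcal D_j$, for $1\le j\le m$, the robot fails at step 2 exactly when this observation is outside $\{0,j\}$. The predictor $f_j$ raises an alarm at step 1 on exactly those observations. It is therefore perfect under $\mathcal D_j$.

**Proposition 1.** *Suppose a procedure never incurs more than $B$ crashes. Suppose that under each $\mathcal D_j$, with probability at least $1-\delta$, it outputs a distribution $Q$ on $\{f_1,\dots,f_m\}$ with $\mathrm{Err}_\lambda(Q)\le2\varepsilon$. Then $B\ge(1-\delta)m-1$.*

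The proof is in Appendix C. The learner has to search for the one harmless nonzero observation, and each wrong guess is a crash. When failures are rare, this search is wasteful, because raising an alarm on every nonzero observation adds very few false positives. A guard can make that correction. When $\lambda p\le\varepsilon$, Corollary 1 below certifies error $2\varepsilon$ here with $O(\log(1/(\varepsilon\delta)))$ crashes.

### D. Class-Conditional Bound with Few Crashes

We give each predictor two kinds of weight. The *release* weights $W_i(f,\eta)$ count against firing while $f$ is silent. The *stop* weight $V_i(f)$ counts in favor of firing once $f$ has raised an alarm. Initially $W_1(f,\eta)=\omega(\eta)/2$ and $V_1(f)=1/2$.

At step $t$ in an environment $E$, the guard of round $i$ computes

$$
A_t=\mathbb E_{f\sim P}\sum_{\eta\in\Gamma}\eta\,W_i(f,\eta)\,s_t(f,E),\qquad
H_t=\tfrac12\,\mathbb E_{f\sim P}\,V_i(f)\big(1-s_t(f,E)\big),
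$$

$$
\phi_t=\min\{1,\;H_t/A_t\}.
\tag{4}
$$

After the round, the weights become

$$
\begin{aligned}
W_{i+1}(f,\eta)&=W_i(f,\eta)\big(1+\eta\,\varphi_i\,s_i(f)(Z_i-M_i)\big),\\
V_{i+1}(f)&=V_i(f)\big(1+\tfrac12(1-s_i(f))(M_i-Z_i)\big).
\end{aligned}
\tag{5}
$$

All weights stay positive, so $A_t$ and $H_t$ cannot both vanish. We set $\phi_t=1$ when $A_t=0$. Along a rollout $A_t$ is nonincreasing and $H_t$ is nondecreasing, so (4) defines a guard. Aborted rollouts cause no update, so (5) uses only observed data.

**Theorem 2 (Class-Conditional PAC-Bayes Bound from Aborted Rollouts).** *Use the guard (4)–(5) with any audit rate $\rho\in(0,1]$. With probability at least $1-\delta$, the following hold for all $N\ge1$, all posteriors $Q$, all $\eta\in\Gamma$ and all costs $0\le c_0\le\rho c_1$:*

$$
L(Q_N^G)\;\le\;\mathrm{Cert}_N(Q,\eta)\;\le\;(1+2\eta)\,\widehat L_N(Q)+\frac{5c_1K}{\eta N},
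\tag{6}
$$

$$
B_N\;\le\;\frac52\Big(n_{0\cap1}(Q)+\rho\,n_{1\cap0}(Q)+\rho N_1\Big)+5K .
\tag{7}
$$

*In particular, take $\Gamma=\{2^{-j}:j\ge1\}$ and $\omega(2^{-j})=1/(j(j+1))$. Then, on the same event,*

$$
L(Q_N^G)\;\le\;\inf_\eta\mathrm{Cert}_N(Q,\eta)\;\le\;\widehat L_N(Q)+7\sqrt{\frac{c_1\widehat L_N(Q)K_N}{N}}+\frac{10c_1K_N}{N},
\tag{8}
$$

*where $K_N=\mathrm{KL}(Q\|P)+\log(5/\delta)+2\log(2+\log_2N)$.*

*Proof.* See Appendix A. The ratio in (4) is chosen so that the total weight never increases. If the guard harmed some posterior, that posterior's release weight would grow too large. If the guard allowed many crashes that some posterior could have prevented cheaply, its stop weight would grow too large. ∎

**Remark.** Take $c_0=\lambda/p_0$, $c_1=(1-\lambda)/p_1$ and $\rho=c_0/c_1$, which is at most $1$ when $\lambda,p_1\le1/2$. Then $L=\mathrm{Err}_\lambda$, and (8) has the form one obtains by watching all $N_1\approx Np_1$ failures. Inequality (7) becomes

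$$
B_N\le\frac{5Np_1}{2(1-\lambda)}\Big(\widehat L_N(Q)+\frac{\lambda N_1}{Np_0}\Big)+5K,
$$

and it holds for the best $Q$. Only a small fraction of the failures need to take place.

**Remark.** The costs may be chosen after seeing the data, subject to $c_0\le\rho c_1$. One dataset therefore covers every trade-off that gives false negatives at least the weight planned for.

Since Theorem 2 is uniform in $N$, we may stop when a crash budget runs out. The next result does this and also estimates $p_1$. Its proof is in Appendix B.

**Corollary 1 (Fixed Crash Budget).** *Let $\lambda\in(0,1/2]$, $\gamma,\varepsilon\in(0,1]$, $k\ge0$ and $\kappa=k+\log(10/\delta)$. There is a procedure with the following properties for every environment distribution with $0<p_1\le1/2$.*

1. *It always incurs $O(\kappa/\gamma^2)$ crashes.*
2. *It uses $O(\kappa/(\gamma^2\varepsilon p_1))$ rollouts in expectation.*
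3. *With probability at least $1-\delta$, for all $Q$ with $\mathrm{KL}(Q\|P)\le k$, its guarded posterior and certificate satisfy*

$$
\mathrm{Err}_\lambda(Q^G)\le\mathrm{Cert}(Q)\le(1+\gamma)\max\{\mathrm{Err}_\lambda(Q),\,\varepsilon,\,\lambda p_1\}.
$$

*The implied constants are universal.*

**Comparison to Conformal Prediction.** Suppose some posterior with $\mathrm{KL}\le k$ has $\mathrm{FNR}\le a$ and $\mathrm{FPR}\le a'$, where $0<a\le a'$ and $p_1\le a'\le1/2$. Apply Corollary 1 with $\lambda/(1-\lambda)=a/a'$, $\varepsilon=a$ and $\gamma=1$. That posterior's certificate is at most $4(1-\lambda)a$, which guarantees both $\mathrm{FNR}\le4a$ and $\mathrm{FPR}\le4a'$ for its guarded version.

This takes $O(\kappa)$ crashes however small $a$ is, whereas conformal calibration needs about $1/a$ unsafe examples. The lower bound of [2] does not apply, because our certificate also uses the number of rollouts that did not crash.

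### E. Algorithmic Implementation

In each round, run the guard (4), audit with probability $\rho$, and apply (5). Afterwards, minimize $\mathrm{Cert}_N$ over any family of posteriors, such as the Gaussian family of [1]. Only rollouts with $M_i=1$ or $Z_i=1$ need to be stored.

For finite $\mathcal F$ and $\Gamma$, the guard takes $O(|\mathcal F||\Gamma|)$ operations and predictor evaluations per step. For neural networks, the expectations in (4) will usually have to be approximated. Theorem 1 remains valid for any approximate guard. The upper bounds on the certificate and on the crashes are proved only for the exact one.

## V. Optimality Results

In this section a *procedure* may abort rollouts by any adaptive rule, and it stops after an almost surely finite number of rounds. It may output any randomized predictor, inside or outside $\mathcal F$. Proofs are in Appendix C.

### A. Crashes and Rollouts

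**Theorem 3 (Lower Bounds).** *There is a universal $c>0$ with the following property. Let $\lambda,p\in(0,1/2]$, $0<\varepsilon\le\lambda/4$, $0<\gamma\le1/64$, $0<\delta\le1/16$ and $d\ge1$. There are a class $\mathcal F$ of $2^d$ predictors and a family of distributions, each with $p_1=p$ and $\min_{f\in\mathcal F}\mathrm{Err}_\lambda(f)=\varepsilon$, such that the following holds.*

*Suppose that on every member of the family, a procedure outputs a predictor with $\mathrm{Err}_\lambda\le(1+\gamma)\varepsilon$ with probability at least $1-\delta$. Then on some member,*

$$
\mathbb E[\text{crashes}]\ge c\,\frac{d+\log(1/\delta)}{\gamma^2},\qquad
\mathbb E[\text{rollouts}]\ge c\,\frac{d+\log(1/\delta)}{\gamma^2\varepsilon p}.
$$

*If the procedure never aborts, then $\mathbb E[\text{crashes}]\ge c\,(d+\log(1/\delta))/(\gamma^2\varepsilon)$ on that member.*

Take the uniform prior and $k=d\log2$ in Corollary 1, and output the guarded posterior with the smallest certificate. For $\lambda p\le\varepsilon\le\lambda/4$, this meets both lower bounds at once. The last statement of Theorem 3 shows that every bound based on complete rollouts needs order $1/\varepsilon$ times as many crashes in the worst case.

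### B. The Term $\lambda p_1$

Certifying an error far below $\lambda p_1$ means showing that almost all alarms are genuine. This cannot be done on a fixed crash budget.

**Proposition 2.** *Let $\lambda,p\in(0,1/2]$, $0<\varepsilon\le\lambda p/6$ and $0<\delta<1/2$. There is a distribution with $p_1=p$ and a known predictor of zero error for which the following holds. Suppose a procedure never incurs more than $B$ crashes, and its certificate is valid with probability at least $1-\delta$ on every distribution. If on this distribution its certificate is at most $2\varepsilon$ with probability at least $1-\delta$, then*

$$
B\ge\frac{\lambda p}{6\varepsilon}\log\frac{1-\delta}{\delta}.
$$

## VI. Conclusion

We have shown that a class-conditional PAC-Bayes guarantee does not require most of the failures in the sample to occur. A single sequence of guards prevents them while preserving the complete-data bound of every posterior, up to a constant factor in the regularizer. When $\lambda p_1\le\varepsilon\le\lambda/4$, the resulting numbers of crashes and rollouts are both of optimal order.

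**Future work.** Our results are theoretical, and the constants in Corollary 1 have not been optimized. A guard that is provably efficient for neural network priors is the main missing step toward hardware use. For $\varepsilon\ll\lambda p_1$, Proposition 2 shows that more crashes are needed, but we have not determined their optimal joint dependence on $k$ and $\gamma$.

## Appendix A: Proof of the Class-Conditional Bound

All sums over $i$ run from $1$ to $N$.

**Lemma 2.** *For every realization, and for all $N$, $Q$ and $\eta\in\Gamma$,*

$$
\sum_i\mathbb E_{f\sim Q}\log\big(1+\eta\varphi_is_i(f)(Z_i-M_i)\big)\le K,
\tag{9}
$$

$$
\log\tfrac32\sum_iM_i(1-s_i(Q))\le\log2\sum_iZ_i(1-s_i(Q))+K.
\tag{10}
$$

*Proof.* Let $\Psi_i=\mathbb E_{f\sim P}\big[V_i(f)+\sum_\eta W_i(f,\eta)\big]$, so that $\Psi_1=1$. Let $A$ and $H$ be the values of $A_t$ and $H_t$ at step $T_{\rm fail}-1$ of round $i$. By (5),

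$$
\Psi_{i+1}-\Psi_i=(Z_i-M_i)(\varphi_iA-H).
$$

By (4), $\varphi_iA\le H$, with equality when $\varphi_i<1$. If $M_i=0$, the increment is therefore nonpositive. If $M_i=1$, then $\varphi_i\le U_i<1$ and the increment is zero. Hence $\Psi_{N+1}\le1$.

Applying (2) gives

$$
\mathbb E_{f\sim Q}\log W_{N+1}(f,\eta)\le\mathrm{KL}(Q\|P),\qquad
\mathbb E_{f\sim Q}\log V_{N+1}(f)\le\mathrm{KL}(Q\|P).
$$

Expand the products in (5), and use $\mathrm{KL}(Q\|P)+\log(2/\omega(\eta))\le K$. ∎

Let $\ell_i(f)=y_is_i(f)+\rho(1-y_i)(1-s_i(f))$. This is the complete-data loss for the costs $c_1=1$ and $c_0=\rho$.

**Lemma 3.** *With probability at least $1-\delta/5$, for all $N$, $Q$ and $\eta\in\Gamma$,*

$$
\sum_i\big(u_i(Q)+v_i(Q)\big)\le\Big(1+\frac\eta2\Big)\Big(\sum_i\ell_i(Q)+\frac{2K}\eta\Big).
$$

*Proof.* Fix $f$ and $\eta$, drop the index $i$, and set

$$
D=(u+v)\log(1+\eta)-\log\big(1+\eta\varphi s(Z-M)\big)-\eta\ell .
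$$

Condition on $\mathcal G_{i-1}$ and $E_i$. This fixes $y$, $s$ and $\varphi$, and leaves $J\sim\mathrm{Bernoulli}(\rho)$ and $G\sim\mathrm{Bernoulli}(\varphi)$. We check that $\mathbb E e^D\le1$ in each of four cases.

- If $y=0$ and $s=1$, then $D=J\varphi\log(1+\eta)-\log(1+\eta J\varphi)\le0$ by concavity of the logarithm.
- If $y=0$ and $s=0$, then $\mathbb Ee^D=(1+\eta\rho)e^{-\eta\rho}\le1$.
- If $y=1$ and $s=0$, then $D=0$.
- If $y=1$ and $s=1$, then
$$
e^\eta\,\mathbb Ee^D=\varphi+(1-\varphi)\frac{1+\eta}{1-\eta\varphi}
=1+\eta+\eta\,\frac{\eta\varphi-\varphi^2}{1-\eta\varphi}
\le1+\eta+\frac{\eta^3}{2}\le e^\eta .
$$
Here we used $\eta\varphi-\varphi^2\le\eta^2/4$ and $1-\eta\varphi\ge1/2$.

Apply Lemma 1 with $\delta'=\delta/5$ and add (9). This gives

$$
\log(1+\eta)\sum_i\big(u_i(Q)+v_i(Q)\big)\le\eta\sum_i\ell_i(Q)+2K.
$$

The claim follows from $\log(1+\eta)\ge\eta/(1+\eta/2)$. ∎

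**Proof of Theorem 2.** We intersect the event of Theorem 1, the event of Lemma 3, and one further event of probability at least $1-\delta/5$ defined below. The total failure probability is at most $\delta$.

*Proof of (6).* The first inequality is Theorem 1. For the second, write $c_0=\theta\rho c_1$ with $\theta\in[0,1]$, so that $\bar c=c_1$. Then

$$
\widetilde L_N(Q)=\frac{c_1}{N}\sum_i\big[\theta(u_i+v_i)(Q)+(1-\theta)u_i(Q)\big],
$$

$$
\widehat L_N(Q)=\frac{c_1}{N}\sum_i\big[\theta\ell_i(Q)+(1-\theta)y_is_i(Q)\big].
$$

Since $u_i\le y_is_i$, Lemma 3 gives $\widetilde L_N(Q)\le(1+\eta/2)\big(\widehat L_N(Q)+2c_1K/(\eta N)\big)$. Therefore

$$
\mathrm{Cert}_N(Q,\eta)\le\frac{1+\eta/2}{1-\eta/2}\,\widehat L_N(Q)+\frac{3+\eta}{1-\eta/2}\cdot\frac{c_1K}{\eta N}.
$$

For $\eta\le1/2$, the two coefficients are at most $1+2\eta$ and $5$.

*Proof of (7).* Let

$$
X_i(f)=M_is_i(f)+y_iG_iJ_i+Z_i(1-s_i(f)).
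$$

The three terms indicate disjoint events, so $X_i(f)\in\{0,1\}$. By (10) and the definition of $B_N$,

$$
B_N\log\tfrac32\le\log2\sum_iX_i(Q)+K.
$$

Given $\mathcal G_{i-1}$ and $E_i$, the mean of $X_i(f)$ is at most $\ell_i(f)+\rho y_i$. By (3c) and the tower property, Lemma 1 applies to $X_i(f)\log2-\ell_i(f)-\rho y_i$. So with probability at least $1-\delta/5$, for all $N$, $Q$ and $\eta$,

$$
B_N\log\tfrac32\le\sum_i\ell_i(Q)+\rho N_1+2K.
$$

Since $\log\frac32>\frac25$, this proves (7).

*Proof of (8).* Put $z=c_1K_N/N$ and $\widehat L=\widehat L_N(Q)\le c_1$. We may assume $0<z<\infty$. Every $\eta=2^{-j}$ with $j\le1+\log_2N$ has $K(Q,\eta)\le K_N$.

If $\widehat L<10z$, take $\eta=1/2$. The right side of (6) then exceeds $\widehat L$ by at most $\widehat L+10z\le\sqrt{10\widehat Lz}+10z$.

Otherwise $\eta_*=\sqrt{5z/(2\widehat L)}$ lies in $[N^{-1/2},1/2]$. Some $\eta=2^{-j}$ with $1\le j\le1+\log_2N$ is within a factor $\sqrt2$ of $\eta_*$. For this choice,

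$$
2\eta\widehat L+\frac{5z}{\eta}\le\Big(\sqrt2+\frac1{\sqrt2}\Big)\sqrt{10\widehat Lz}\le7\sqrt{\widehat Lz}.\qquad∎
$$

## Appendix B: Proof of the Fixed-Budget Guarantee

Set $\eta=\gamma/100$, $\Gamma=\{\eta\}$ and $b=\lceil\kappa/\eta^2\rceil$.

**Pilot phase.** Run complete rollouts until $b$ failures occur. Let $N'$ be the number of rollouts and $\hat p=b/N'$. Apply Lemma 1 to $X=y_i$ with (3a) and with (3b), taking $Q=P$ and $\delta'=\delta/10$ each time. Since $\kappa/\eta\le\eta b$, with probability at least $1-\delta/5$,

$$
(1-\eta/2)N'p_1\le(1+\eta)b,\qquad(1-\eta)b\le(1+\eta)N'p_1.
$$

Hence $(1-2\eta)\hat p\le p_1\le(1+2\eta)\hat p$. Define

$$
\underline p_1=\min\{\tfrac12,(1-2\eta)\hat p\},\qquad
\underline p_0=\max\{\tfrac12,1-(1+2\eta)\hat p\}.
$$

On the pilot event,

$$
\underline p_y\le p_y\le(1+5\eta)\underline p_y\qquad(y=0,1).
\tag{11}
$$

For $y=1$, the upper bound follows from $(1+2\eta)/(1-2\eta)\le1+5\eta$. For $y=0$, it follows from $p_0-\underline p_0\le(1+2\eta)\hat p-p_1\le5\eta p_1\le5\eta\underline p_0$.

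**Main phase.** Put $c_0=\lambda/\underline p_0$, $c_1=(1-\lambda)/\underline p_1$ and $\rho=c_0/c_1\in(0,1]$. Run the guard on fresh environments. Stop at the first $N$ with $B_N\ge b$ or $N\ge c_1\kappa/(\eta^2\varepsilon)$. Set $Q^G=Q_N^G$ and $\mathrm{Cert}(Q)=\mathrm{Cert}_N(Q,\eta)$.

**Cost.** There are at most $2b$ crashes in total. We have $\mathbb EN'=b/p_1$, and hence

$$
\mathbb Ec_1\le2+\frac1{(1-2\eta)p_1}\le\frac3{p_1}.
$$

This proves claims 1 and 2.

**Accuracy.** Condition on a pilot satisfying (11). Apply Theorem 2 with $\delta/2$ in place of $\delta$, so that $K\le\kappa$ whenever $\mathrm{KL}(Q\|P)\le k$. Also apply Lemma 1 with (3b) and $\delta'=\delta/10$ to each of $\ell_i(f)$ and $y_i$. Including the pilot, the total failure probability is at most $9\delta/10$.

Fix $Q$ with $\mathrm{KL}(Q\|P)\le k$. Put $r=\max\{\mathrm{Err}_\lambda(Q),\varepsilon,\lambda p_1\}$ and $z=c_1\kappa/N$. By (11) and (6),

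$$
\mathrm{Err}_\lambda(Q^G)\le L(Q^G)\le\mathrm{Cert}(Q).
$$

Moreover, $L(Q)\le(1+5\eta)r$ and $c_0p_1\le2r$. The two applications of (3b) therefore give

$$
\widehat L_N(Q)\le(1+\eta)(1+5\eta)r+\frac z\eta,\qquad
\frac{c_0N_1}{N}\le2(1+\eta)r+\frac z\eta .
\tag{12}
$$

We claim that $z\le9\eta^2r$. If the rollout limit was reached, then $z\le\eta^2\varepsilon$. Otherwise $B_N\ge b$. Multiplying (7) by $c_1/N$ and using (12) gives

$$
\frac z{\eta^2}\le\frac52(1+\eta)(3+5\eta)r+\frac{5z}\eta+5z,
$$

which proves the claim because $\eta\le1/100$. Finally, (6) and (12) yield

$$
\mathrm{Cert}(Q)\le(1+2\eta)(1+16\eta)r+45\eta r\le(1+64\eta)r\le(1+\gamma)r.\qquad∎
$$

## Appendix C: Toy Example and Lower Bound Calculations

In all three constructions the horizon is $2$, failures occur at step 2, and only the first observation is informative. A rollout that is not aborted at step 1 reveals its label, and it is a crash exactly when $y=1$. Alarms at step 2 can only add false positives, so we ignore them.

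**Proof of Proposition 1.** Under $\mathcal D_j$, every $f_{j'}$ with $j'\ne j$ has error at least $(1-\lambda)/(m-1)>4\varepsilon$. Success therefore requires $Q(\{f_j\})>1/2$.

Let $\mathcal D_*$ have the same law of observations, with every nonzero observation leading to failure. Couple the runs under $\mathcal D_*,\mathcal D_1,\dots,\mathcal D_m$ by sharing the observations and the internal randomness. If the run under $\mathcal D_*$ has no crash on observation $j$, then the run under $\mathcal D_j$ is identical to it.

At most $B$ indices $j$ have such a crash. Among the other indices, at most one receives mass above $1/2$ in the common output. Hence at most $B+1$ of the $m$ runs succeed. Taking expectations gives $(1-\delta)m\le B+1$. ∎

**Proof of Theorem 3.**

*Construction.* Let $c_0=\lambda/(1-p)$ and $c_1=(1-\lambda)/p$. Put

$$
\theta=\frac{c_0}{c_0+c_1},\qquad\beta=32\gamma\le\frac12,\qquad
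w=\frac{\varepsilon}{c_0(1-\theta-\beta/2)} .
$$

Since $\lambda\le1/2$, we have $\theta\le p\le1/2$, and so $\varepsilon\le wc_0\le4\varepsilon$. As $\varepsilon\le\lambda/4$, it follows that $w\le1-p$ and $w\theta\le8\varepsilon p\le p$.

For $\sigma\in\{\pm1\}^d$, the distribution $\mathcal D_\sigma$ has three kinds of observation:

- a *doomed* observation of mass $p-w\theta$, which always leads to failure;
- a *safe* observation of mass $1-p-w(1-\theta)$, which never does;
- *hard* observations $(j,e)$, for $1\le j\le d$ and $e=\pm1$, each of mass $w/(2d)$, which lead to failure with probability $\theta(1+e\sigma_j\beta)$.

Then $p_1=p$, and the law of the observation does not depend on $\sigma$. Let $f_\sigma$ raise an alarm on the doomed observation and on each $(j,\sigma_j)$, and let $\mathcal F=\{f_\sigma\}$.

*Reduction to estimating $\sigma$.* Since $c_1\theta=c_0(1-\theta)$, the predictor $f_\sigma$ makes the better decision on every observation, and

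$$
\mathrm{Err}_\lambda(f_\sigma)=wc_0(1-\theta-\beta/2)=\varepsilon .
$$

A wrong decision on a hard observation adds $wc_0\beta/(2d)\ge16\gamma\varepsilon/d$ to the error.

Given the output predictor, let $\hat\sigma_j$ be a sign $e$ that maximizes its alarm probability on $(j,e)$. If $\hat\sigma_j\ne\sigma_j$, the probabilities of a wrong decision on $(j,+1)$ and $(j,-1)$ sum to at least one. An error of at most $(1+\gamma)\varepsilon$ therefore forces the Hamming distance between $\hat\sigma$ and $\sigma$ to be at most $d/16$.

*Information per crash.* Let $\mathbb P_\sigma$ be the law of the procedure's transcript. Let $B^{(j)}$ count its crashes on the observations $(j,\pm1)$. If $\{q,q'\}=\{\theta(1\pm\beta)\}$, then $q,q'\in[\theta/2,3/4]$, and

$$
\mathrm{KL}\big(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(q')\big)\le\frac{(q-q')^2}{q'(1-q')}\le32\theta\beta^2\le64\beta^2q .
$$

Aborted rollouts contribute nothing to the divergence. A continued rollout with failure probability $q$ contributes $q$ to the expected number of crashes. The chain rule thus gives

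$$
\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le64\beta^2\sum_{j:\,\sigma_j\ne\sigma_j'}\mathbb E_\sigma B^{(j)}.
\tag{13}
$$

For an unbounded number of rounds, apply the chain rule to the first $n$ rounds and let $n\to\infty$.

*Dependence on $d$.* The expected Hamming distance is at most $d/16+\delta d\le d/8$. Let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. The total variation distance between $\mathbb P_\sigma$ and $\mathbb P_{\sigma^j}$ is at least

$$
1-\mathbb P_\sigma(\hat\sigma_j\ne\sigma_j)-\mathbb P_{\sigma^j}(\hat\sigma_j=\sigma_j).
$$

Its average over $\sigma$ and $j$ is therefore at least $3/4$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})$ is at least $9/8$. Put $B^{\rm hard}=\sum_jB^{(j)}$. By (13), some $\sigma$ has $\mathbb E_\sigma B^{\rm hard}\ge d/(64\beta^2)$.

*Dependence on $\delta$.* Consider the event that $\hat\sigma$ is within distance $d/16$ of this $\sigma$. It has probability at least $1-\delta$ under $\mathbb P_\sigma$ and at most $\delta$ under $\mathbb P_{-\sigma}$. By data processing,

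$$
\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{-\sigma})\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac12\log\frac1\delta .
$$

So (13) also gives $\mathbb E_\sigma B^{\rm hard}\ge\log(1/\delta)/(128\beta^2)$. Combining the two bounds,

$$
\mathbb E_\sigma B^{\rm hard}\ge\frac{d+\log(1/\delta)}{192\,\beta^2}.
$$

This is the bound on crashes.

*Rollouts.* Given the past, each rollout produces a crash on a hard observation with probability at most $w\theta\le8\varepsilon p$. Hence $\mathbb E_\sigma[\text{rollouts}]\ge\mathbb E_\sigma B^{\rm hard}/(8\varepsilon p)$. If the procedure never aborts, its expected number of crashes is $p$ times its expected number of rollouts. ∎

**Proof of Proposition 2.** Let the observation be $1$ with probability $p$ and $0$ otherwise. Observation $0$ never leads to failure. Under $\mathcal D$, observation $1$ always does, so the predictor that raises an alarm exactly on observation $1$ is perfect. Under $\mathcal D'$, observation $1$ leads to failure with probability $1-\tau$, where $\tau=3\varepsilon/(\lambda p)\le1/2$.

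Under $\mathcal D'$, a predictor with alarm probability $\alpha$ on observation $1$ has error at least

$$
(1-\lambda)(1-\alpha)+\lambda\alpha\tau p\ge\lambda\tau p=3\varepsilon.
$$

A certificate of at most $2\varepsilon$ is therefore invalid, and it is issued with probability at most $\delta$.

Couple the two runs by sharing the observations and the internal randomness. They can first differ only at a crash of the run under $\mathcal D$. Conditionally on that run, they agree with probability at least $(1-\tau)^B\ge e^{-2\tau B}$. Thus $\delta\ge(1-\delta)e^{-2\tau B}$, which is the claim. ∎
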